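# On Quadratic Functions Whose Exact Representation Needs Exponentially Many Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex combination of determinantal point processes (DPPs) admits efficient inference as long as it has few components. Matsuoka, Ohsaka, and Yabe (2021) showed that $O(n^d)$ DPPs exactly express the point process proportional to any degree-$d$ pseudo-Boolean function on $n$ items with nonnegative *coefficients*. We show that nonnegative *values* do not suffice, even for $d=2$. An explicit nonnegative quadratic function needs at least $(17/16)^n/(n+1)$ DPPs for exact representation, even if nonsymmetric kernels with positive semidefinite symmetric part are allowed. A variant needs $2^{\Omega(n)}$ components when symmetric DPPs may be conditioned on their size. These examples have zeros. For a quadratic function with values in $[1,n^2]$, we prove a lower bound of $2^{\Omega(\sqrt n)}$ that holds for arbitrary strongly Rayleigh components and tolerates total variation error $n^{-3/2}$. We also determine two polynomial orders for exact representation. For fixed $d$, the optimal worst-case bound under nonnegative coefficients is $\Theta(n^{d-1})$. For fixed $k$, the uniform distribution on $k$-subsets needs $\Theta(n^{\lfloor k/2\rfloor})$ DPPs.

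**Keywords:** Determinantal point processes, Convex combination, Pseudo-Boolean functions, Lower bounds

## 1. Introduction

Determinantal point processes (DPPs) model random subsets whose items tend to be dissimilar, and they support exact inference in polynomial time (Kulesza and Taskar, 2012). A single DPP can describe only a narrow range of distributions. A *convex combination of DPPs* (CC-DPP) widens the range, at a cost proportional to the number of components. It is therefore important to know which distributions need only a few components.

Matsuoka et al. (2021) studied this question. They proved that $2^{n-1}$ components suffice for every distribution on the subsets of $n$ items, and they gave an explicit distribution that needs at least $n/2$. Their main example of a compactly representable class consists of the distributions proportional to a pseudo-Boolean function

$$f(\boldsymbol x)=\sum_{|T|\le d}a_T\prod_{i\in T}x_i$$

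of bounded degree $d$. Their construction uses one DPP per monomial. It assumes $a_T\ge 0$, a condition that appears in their Section 7 but not in their abstract.

To define a distribution, $f$ only needs nonnegative values. Cut functions and coverage functions have negative coefficients and still have small CC-DPPs. Moreover, every bounded-degree function is a *signed* combination of polynomially many DPPs. One might thus expect the condition on the coefficients to be removable. We show that removing it makes the worst case exponential, already in degree two.

### 1.1. Our Contributions

**Exact Representation (Section 4).** Let

$$f_k(S)=(|S|-k+1)(|S|-k+2).$$

This quadratic function is nonnegative, being a product of consecutive integers. For $2\le k\le n$, we show that the logarithm of the number of DPPs needed to express it exactly is $\frac k2\log\frac nk+O(k+\log n)$. For a suitable $k$, the number is at least $(17/16)^n/(n+1)$. The worst case over nonnegative quadratic functions is therefore $2^{\Theta(n)}$.

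The same bounds hold for the uniform distribution on $k$-subsets, so conditioning one DPP on its size can raise the number of components from one to exponentially many. Admitting size-conditioned symmetric DPPs as components does not remove the obstacle: a second quadratic function still needs $2^{\Omega(n)}$ of them.

**A Strictly Positive Function (Section 5).** The proofs in Section 4 use zeros, exactness, and determinants. We give a superpolynomial bound that uses none of these. Let

$$h(\boldsymbol x)=1+\ell(\boldsymbol x)^2,\qquad \ell(\boldsymbol x)=\sum_{i=1}^n\frac in\Big(x_i-\frac12\Big).$$

For $\epsilon$ between $n^{-3/2}$ and a small constant, approximating the associated distribution within total variation distance $\epsilon$ takes $2^{\Omega(\epsilon^{-1/3})}$ strongly Rayleigh components. In particular, exact representation takes $2^{\Omega(\sqrt n)}$ of them. We also show that $2^{O(n^{2/3}\log n)}$ strongly Rayleigh components suffice.

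**Compactly Representable Classes (Section 6).** For fixed $d$ and nonnegative coefficients, we improve $O(n^d)$ to $O(n^{d-1})$ and show that this order is optimal. Every nonnegative function of degree one needs at most three DPPs.

### 1.2. Scope of This Paper

All kernels are real, and "DPP" means a DPP with a symmetric marginal kernel unless stated otherwise. Our results on nonsymmetric DPPs cover kernels with $L+L^\top\succeq0$, the class used in the experiments of Gartrell et al. (2019) and Matsuoka et al. (2021). They do not cover all $P_0$-matrices. The $2^{\Omega(n)}$ bounds concern exact representation only.

## 2. Related Work

Kulesza and Taskar (2011) introduced convex combinations of size-conditioned DPPs, called $k$-DPPs. The closest work to ours is Matsuoka et al. (2021). Anzai and Hino (2026) study approximation by a single DPP. Zhang et al. (2020) and Agarwal and Bläser (2024) compare DPPs with circuit models. We know of no published superpolynomial lower bound on the size of CC-DPPs for quadratic functions.

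The uniform distribution on $k$-subsets is in general not a single DPP (Kulesza and Taskar, 2012); see Aravind and Joglekar (2015) for an algebraic analogue. Graham and Pollak (1971) and Alon (1986) showed that partitioning the complete $k$-uniform hypergraph into complete $k$-partite ones takes $\Theta(n^{\lfloor k/2\rfloor})$ parts for fixed $k$. The uniform distribution on each part is a DPP. We use Alon's construction for our upper bound, and our lower bound extends this order of growth to arbitrary DPPs. Its algebraic step is the partial derivative method of Nisan and Wigderson (1997), who applied it to elementary symmetric polynomials. The new step is to use convexity and the zeros of $f_k$ to replace $n\times n$ determinants by $k\times k$ ones. The functions $f_k$ are familiar from sum-of-squares lower bounds (Lee et al., 2016).

Strongly Rayleigh distributions were introduced by Borcea et al. (2009). Ghosh et al. (2017) observed that generating functions of their positive linear statistics have zero-free sectors. Michelen and Sahasrabudhe (2019) derived cumulant estimates and sharp central limit theorems from such sectors. Our Lemma 4 is an estimate of their type. We prove it directly, using the coefficient argument of Rogosinski (1932). Exponential tilting and Fourier smoothing, used in Lemmas 5 and 6, are classical.

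## 3. Preliminaries

**Notations.** Let $V=[n]=\{1,\dots,n\}$. We identify $S\subseteq V$ with its indicator vector $\boldsymbol x$. We write $\log$ for the base-2 logarithm and $\mathrm i$ for the imaginary unit. The *generating polynomial* of a point process $P$ is $g(\boldsymbol z)=\sum_S P(S)\prod_{i\in S}z_i$. We put $Z=\operatorname{diag}(z_1,\dots,z_n)$, and $e_k$ denotes the elementary symmetric polynomial of degree $k$. The total variation distance between $P$ and $Q$ is $\max_{B\subseteq 2^V}|P(B)-Q(B)|$.

**Determinantal Point Processes.** A point process has *marginal kernel* $K$ if it contains each $T\subseteq V$ with probability $\det K_T$. Equivalently,

$$g(\boldsymbol z)=\det(I-K+ZK).$$

For a DPP, $K$ is symmetric and $0\preceq K\preceq I$. The complement of the random set is then a DPP with kernel $I-K$.

A *contractive DPP* is a point process with a real marginal kernel satisfying $\|2K-I\|\le1$ in operator norm. Every DPP is contractive. So is every nonsymmetric $L$-ensemble with $L+L^\top\succeq0$, since $2K-I=(L-I)(L+I)^{-1}$ and $\|(L-I)y\|\le\|(L+I)y\|$ for all $y$; see also Gouriéroux and Lu (2026).

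For $W\in\mathbb R^{n\times k}$, let $W_S$ consist of the rows indexed by $S$, and define

$$D_W(\boldsymbol z)=\det(W^\top ZW)=\sum_{|S|=k}\det(W_S)^2\prod_{i\in S}z_i.$$

A DPP has constant size $k$ exactly when its kernel is a projection of rank $k$. Up to positive factors, the generating polynomials of these DPPs are the nonzero $D_W$.

**Strongly Rayleigh Processes.** A polynomial is *stable* if it is nonzero whenever all variables have positive imaginary part. A point process is *strongly Rayleigh* (SR) if its generating polynomial is stable. Independent products of SR processes are SR, as are their reweightings by $\prod_{i\in S}c_i$ with $c_i>0$. We use the following facts. The first three are from Borcea et al. (2009), and the fourth is from Brändén (2007).

- **(S1)** DPPs, and DPPs conditioned on their size, are SR.
- **(S2)** In an SR process, $\operatorname{Cov}(x_i,x_j)\le0$ for $i\ne j$.
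- **(S3)** Every SR process is the restriction of an SR process of constant size on a larger ground set.
- **(S4)** The exponent vectors of a homogeneous stable polynomial are exactly the integer points of a polymatroid base polytope. For three variables, this means that an integer triple with the correct sum occurs whenever each coordinate lies between the least and greatest exponent of its variable.

### 3.1. Definition of the Representation Size

Let $f\colon2^V\to\mathbb R_{\ge0}$ be nonzero. We seek the least $t$ such that $f=\sum_{j=1}^t\lambda_jP_j$ with $\lambda_j>0$. After normalization, this is a convex combination expressing the point process proportional to $f$.

| notation for the least $t$ | allowed components $P_j$ |
|---|---|
| $\operatorname{cc}(f)$ | DPPs |
| $\operatorname{cc}_{\rm ns}(f)$ | contractive DPPs |
| $\operatorname{cc}_{\rm SR}(f)$ | SR processes |

The last two quantities are at most the first. The quantity $\operatorname{cc}$ is subadditive. By taking block-diagonal kernels, it is also submultiplicative for products of functions on disjoint ground sets. We write $s_k$ for the indicator function of the sets of size $k$.

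### 3.2. Example

We show that $\operatorname{cc}(s_2)=\lfloor n/2\rfloor$ for $n\ge2$. For $1\le j<n$, let $W_j$ have rows $(\cos(\pi ja/n),\sin(\pi ja/n))$ for $a\in V$. The coefficient of $z_az_b$ in $D_{W_j}$ is $\sin^2(\pi j(a-b)/n)$, and these coefficients sum over $j$ to $n/2$. Since $D_{W_j}=D_{W_{n-j}}$, we need at most $\lfloor n/2\rfloor$ DPPs.

Conversely, every component has constant size two. A symmetric $2\times2$ determinant of linear forms is one square minus two squares. A positive combination of $t$ such determinants is thus nonnegative on a subspace of codimension at most $2t$. Since $e_2$ is negative definite on the hyperplane $\sum_i z_i=0$, we get $2t\ge n-1$. This is the signature argument familiar from the Graham–Pollak theorem.

### 3.3. Properties

For symmetric kernels, the next two lemmas follow from the spectral description of DPPs (Hough et al., 2006). We prove them for contractive kernels.

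**Lemma 1** *List the sizes that a contractive DPP attains with positive probability in increasing order. Consecutive entries differ by at most two, and by one if the kernel is symmetric.*

**Proof** We have $g(s,\dots,s)=\prod_\gamma(1-\gamma+\gamma s)$, where $\gamma$ runs over the eigenvalues of $K$. Each satisfies $|2\gamma-1|\le1$, that is, $|\gamma|^2\le\operatorname{Re}\gamma$. A real eigenvalue gives a factor of degree at most one with nonnegative coefficients. A conjugate pair gives

$$|1-\gamma|^2+2(\operatorname{Re}\gamma-|\gamma|^2)s+|\gamma|^2s^2,$$

which also has nonnegative coefficients. Hence the size is distributed as a sum of independent variables with values in $\{0,1,2\}$, or in $\{0,1\}$ if $K$ is symmetric. Raising the summands one at a time from their least to their greatest values proves the claim. ■

**Lemma 2** *If the least size attained by a contractive DPP is $k$, then the degree-$k$ part of its generating polynomial is a positive multiple of $D_W$, where the columns of $W\in\mathbb R^{n\times k}$ form an orthonormal basis of $\ker(I-K)$.*

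**Proof** Let $M=2K-I$. If $My=y$, then

$$\|M^\top y-y\|^2=\|M^\top y\|^2-\|y\|^2\le0.$$

Thus $K^\top$ fixes every vector fixed by $K$. Let $W$ be an orthonormal basis matrix of $\ker(I-K)$, with $k'$ columns, and complete it to an orthogonal matrix $(W\ U)$. In this basis, $K$ becomes $I_{k'}\oplus K'$ with $I-K'$ invertible. Therefore

$$g(\boldsymbol z)=\det\begin{pmatrix}W^\top ZW&W^\top ZUK'\\ U^\top ZW&I-K'+U^\top ZUK'\end{pmatrix}.\tag{1}$$

The first $k'$ columns consist of linear forms, so $g$ has no term of degree below $k'$. Its degree-$k'$ part is obtained by setting $Z=0$ in the other columns, and equals $\det(I-K')D_W$. This is nonzero at $Z=I$, so $k'=k$. The factor is positive because $g$ has nonnegative coefficients. ■

## 4. Bounds on the Number of Kernels for Quadratic Functions with Zeros

In this section, we bound the exact representation sizes of $s_k$ and $f_k$.

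### 4.1. Upper Bound

**Theorem 1** *Let $0\le k\le n$ and $r=\lfloor k/2\rfloor$. Then $\operatorname{cc}(s_k)\le\binom nr$. If $k\ge2$, then $\operatorname{cc}(f_k)\le2n^3\binom nr$.*

**Proof** Following Alon (1986), group the sets $\{i_1<\dots<i_k\}$ by the elements $i_2,i_4,\dots,i_{2r}$. The sets in a group consist of these elements and one element from each of $\lceil k/2\rceil$ fixed disjoint intervals. The uniform distribution on a group is a DPP. Its kernel has a diagonal entry $1$ for each fixed element, a block $\boldsymbol1\boldsymbol1^\top/|E|$ for each interval $E$, and zeros elsewhere. This proves the first bound.

On sets of size less than $k$, the function $f_k$ is a nonnegative combination of $s_0,\dots,s_{k-1}$. This part needs at most $k\binom nr$ DPPs. Group the remaining sets $S$ by their $k$-th smallest element $i$. Within a group, $S\cap[i-1]$ is an arbitrary $(k-1)$-set, $T=S\setminus[i]$ is arbitrary, and

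$$f_k(S)=(|T|+1)(|T|+2)=2+4|T|+2\binom{|T|}2.$$

The right side is a positive combination of at most $n^2$ monomials, each proportional to a DPP with a diagonal kernel. Each of the at most $n$ groups thus needs at most $n^2\binom nr$ DPPs. ■

### 4.2. Lower Bound

Define

$$\beta(n,k)=\max_{0\le r\le k/2}\ \binom{n-k+2r}{r}\Big/\binom{2r}{r}^2 .$$

**Theorem 2** *Let $2\le k\le n$, and let $f(S)=p(|S|)$ be nonnegative with $p(k)>0$ and $p(k-1)=0$. Then $\operatorname{cc}(f)\ge\beta(n,k)$. If also $p(k-2)=0$, then $\operatorname{cc}_{\rm ns}(f)\ge\beta(n,k)$.*

**Proof** Write $f=\sum_{j=1}^t\lambda_jP_j$ with $\lambda_j>0$. Each $P_j$ vanishes wherever $f$ does. By Lemma 1, a component that attains size $k$ attains no smaller size. We compare the degree-$k$ parts of the generating polynomials. By Lemma 2, $p(k)e_k$ is a combination of at most $t$ polynomials $D_W$ with $W\in\mathbb R^{n\times k}$. The following lemma completes the proof. ■

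**Lemma 3** *If $e_k(z_1,\dots,z_n)$ is a real linear combination of $t$ polynomials $D_W$ with $W\in\mathbb R^{n\times k}$, then $t\ge\beta(n,k)$.*

**Proof** Multiplying $W$ on the right by an orthogonal matrix does not change $D_W$. We may thus assume that its last row is $(\alpha,0,\dots,0)$. Then $\partial D_W/\partial z_n=\alpha^2D_{W'}$, where $W'$ omits the last row and the first column. Also, $\partial e_k/\partial z_n=e_{k-1}(z_1,\dots,z_{n-1})$.

Fix $r\le k/2$ and repeat this step $k-2r$ times. We obtain $e_{2r}$ in $N=n-k+2r$ variables as a linear combination of $t$ determinants of $2r\times2r$ matrices of linear forms.

Every partial derivative of order $r$ of such a determinant lies in the span of the $r\times r$ minors of its matrix. Hence the derivatives of order $r$ of $e_{2r}$ span a space of dimension at most $t\binom{2r}r^2$.

On the other hand, differentiating $e_{2r}$ in the variables of an $r$-set $T$ gives the sum of the monomials of all $r$-sets disjoint from $T$. The disjointness matrix of the $r$-subsets of an $N$-set is nonsingular over $\mathbb R$ when $N\ge2r$ (Gottlieb, 1966). The dimension is therefore $\binom Nr$. ■

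**Corollary 1**

(a) *For fixed $k\ge2$, both $\operatorname{cc}(s_k)$ and $\operatorname{cc}_{\rm ns}(s_k)$ are $\Theta(n^{\lfloor k/2\rfloor})$.*

(b) *For $2\le k\le n$ and $f\in\{s_k,f_k\}$, both $\log\operatorname{cc}(f)$ and $\log\operatorname{cc}_{\rm ns}(f)$ equal $\frac k2\log\frac nk+O(k+\log n)$.*

(c) *For $n\ge16$, $k=2\lfloor(n+1)/17\rfloor$, and $f\in\{s_k,f_k\}$,*

$$\operatorname{cc}(f)\ge\operatorname{cc}_{\rm ns}(f)\ge\beta(n,k)\ge\frac{(17/16)^n}{n+1}.$$

(d) *The function $(|S|-\lfloor n/2\rfloor)^2$ needs $\Omega(1.03^n)$ DPPs.*

**Proof** Taking $r=\lfloor k/2\rfloor$ gives $\beta(n,k)\ge\binom{n-1}r16^{-r}$. Together with Theorem 1 and $(N/r)^r\le\binom Nr\le(eN/r)^r$, this proves (a) and (b).

The terms $\binom Nr16^{-r}$ for $0\le r\le N$ sum to $(17/16)^N$, and the largest occurs at $r=\lfloor(N+1)/17\rfloor$. Taking $N=n$ proves (c). For (d), take $k=\lfloor n/2\rfloor+1$ and $N=n-k$. Then $r\le k/2$, so $\beta(n,k)\ge(17/16)^N/(N+1)$, and $\sqrt{17/16}>1.03$. ■

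### 4.3. Lower Bound for Size-Conditioned DPPs

Any nonnegative function of $|S|$ is a combination of $n+1$ size-conditioned DPPs. Adding items on which the function does not depend restores the lower bound.

**Theorem 3** *Let the ground set be the disjoint union of two $n$-sets $V_1$ and $V_2$, and let $2\le k\le n$. Suppose that $S\mapsto f_k(S\cap V_1)$ is a positive combination of $t$ point processes, each of which is a DPP or a DPP conditioned on its size. The sizes may differ between components. Then $t\ge\beta(n,k)$.*

**Proof** Call $(|S\cap V_1|,|S\cap V_2|)$ the *type* of $S$. Write $\boldsymbol z^1,\boldsymbol z^2$ for the two groups of variables. Consider a component that attains type $(k,k)$, and let $P$ be its DPP before any conditioning, with kernel $K$ and generating polynomial $g$. Since $f_k$ vanishes at size $k-1$, the process $P$ cannot attain type $(k-1,k+1)$.

Extend $P$ by (S3), and identify the variables within $V_1$, within $V_2$, and within the added items. This gives a homogeneous stable polynomial in three variables. By (S4), either the minimum of $|S\cap V_1|$ under $P$ is $k$, or the maximum of $|S\cap V_2|$ under $P$ is $k$.

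In the first case, Lemma 2 gives $k$ orthonormal vectors fixed by $K_{V_1}$. Pad them with zeros to form $W$. Since $W^\top(I-K)W=0$ and $I-K\succeq0$, we have $KW=W$. Thus (1) holds for this $W$. Its first $k$ columns are linear forms in $\boldsymbol z^1$, and its upper right block vanishes at $\boldsymbol z^1=0$. Hence the part of $g$ of degree $k$ in $\boldsymbol z^1$ is $D_W(\boldsymbol z^1)$ times a polynomial in $\boldsymbol z^2$. The part of type $(k,k)$ has the same form.

In the second case, apply this argument to the complementary DPP and $V_2$. The complement of a projection DPP of rank $n-k$ on $V_2$ is a projection DPP of rank $k$. So the part of $g$ of type $(k,k)$ is a polynomial in $\boldsymbol z^1$ times $D_{W'}(\boldsymbol z^2)$, for some $W'\in\mathbb R^{n\times k}$.

Collecting the terms of type $(k,k)$ from all components gives

$$e_k(\boldsymbol z^1)e_k(\boldsymbol z^2)=\sum_jD_{W_j}(\boldsymbol z^1)F_j(\boldsymbol z^2)+\sum_jF'_j(\boldsymbol z^1)D_{W'_j}(\boldsymbol z^2),$$

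with at most $t$ summands in total. If $e_k(\boldsymbol z^1)$ lies in the span of the $D_{W_j}$, Lemma 3 applies. Otherwise, apply a linear functional on polynomials in $\boldsymbol z^1$ that vanishes on all $D_{W_j}$ but not on $e_k$. This puts $e_k(\boldsymbol z^2)$ in the span of the $D_{W'_j}$, and Lemma 3 applies again. ■

## 5. Bounds for a Strictly Positive Quadratic Function

We now study $h=1+\ell^2$, where $\ell=\sum_i\frac in(x_i-\frac12)$ and $n\ge2$. Its values lie in $[1,n^2]$. Let $q$ be the point process proportional to $h$, and let $u$ be the uniform distribution on $2^V$.

### 5.1. Upper Bound

**Theorem 4** $\operatorname{cc}_{\rm SR}(h)\le2^{O(n^{2/3}\log n)}$.

**Proof** Let $m=\lceil n^{2/3}\rceil\ge2$. Round each $i/n$ down to a multiple of $1/m$, with remainder $\delta_i\in[0,1/m)$. The rounded values divide $V$ into at most $m+1$ classes. We have $\ell=\ell_0+\sum_i\delta_i(x_i-\frac12)$, where $\ell_0$ depends only on the number of selected items in each class.

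For $\iota=(i_1,\dots,i_m)\in V^m$, put $y_p=\ell_0+n\delta_{i_p}(x_{i_p}-\frac12)$. Let $\bar y$ be the mean of $y_1,\dots,y_m$. Consider the usual unbiased estimator of a squared mean,

$$H_\iota=\frac1{m(m-1)}\sum_{p\ne p'}y_py_{p'}=\bar y^2-\frac1{m(m-1)}\sum_p(y_p-\bar y)^2 .$$

Its average over $\iota$ is $\ell^2$. Since $\sum_p(y_p-\bar y)^2\le\sum_p(y_p-\ell_0)^2\le n^2/(4m)$, we have $H_\iota\ge-1/2$.

Thus $h$ is the average of the positive functions $1+H_\iota$. Each is constant on every cell obtained by fixing the class counts and $x_{i_1},\dots,x_{i_m}$. The uniform distribution on a nonempty cell is a product of uniform fixed-size distributions, so it is SR by (S1). There are at most $(2n)^m(n+1)^{m+1}$ cells in all. ■

### 5.2. Lower Bound

**Theorem 5** *There are absolute constants $c,\epsilon_0>0$ with the following property. If $n^{-3/2}\le\epsilon\le\epsilon_0$, and a convex combination of $t$ SR processes is within total variation distance $\epsilon$ of $q$, then*

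$$t\ge2^{c\epsilon^{-1/3}}.$$

*In particular, $\operatorname{cc}(h)\ge\operatorname{cc}_{\rm SR}(h)\ge2^{c\sqrt n}$ for all sufficiently large $n$.*

Under $q$, the distribution of $\ell$ has a dip at zero. We show that components in which $\ell$ has large variance cannot produce this dip, while components in which it has small variance concentrate on few sets.

In Lemmas 4–6, $P$ is SR and $X=b+\sum_ia_ix_i$, with $b\in\mathbb R$ and $a_i\in[0,1]$. We denote the mean of $X$ by $\mu$ and its variance by $v$, and assume $v>0$.

**Lemma 4** *The function $\psi(z)=\ln\mathbb Ee^{zX}$ is analytic for $|z|<\pi$, and $|\psi''(z)-v|\le2v|z|$ for $|z|\le1/4$.*

**Proof** We may assume $b=0$. By (S3), we may also assume that the generating polynomial $g$ is homogeneous, giving the added items weight zero. A common rotation of the variables then shows that $g(\boldsymbol\zeta)\ne0$ whenever the $\zeta_i$ are nonzero and have arguments in an interval of length less than $\pi$. Taking $\zeta_i=e^{za_i}$ shows that $\psi$ is analytic for $|\operatorname{Im}z|<\pi$.

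Fix $z$ with $y=\operatorname{Im}z\in(0,\pi)$. For $\theta\in(0,1)$, let $G(s)$ be obtained from $g(\boldsymbol\zeta)$ by multiplying each $\zeta_i$ with $a_i>\theta$ by $s$. Suppose that $s$ has argument $-\phi$ with $0<\phi<\pi$. The multiplied variables have arguments in $(\theta y-\phi,y-\phi]$, and the others have arguments in $[0,\theta y]$. Any two of these differ by less than $\pi$, so $G(s)\ne0$.

Hence every root $\sigma$ of $G$ has $\operatorname{Im}\sigma\ge0$. Since $G(1)\ne0$,

$$\operatorname{Im}\sum_{i:\,a_i>\theta}\frac{\zeta_i\,\partial_ig(\boldsymbol\zeta)}{g(\boldsymbol\zeta)}=\operatorname{Im}\frac{G'(1)}{G(1)}=\sum_\sigma\operatorname{Im}\frac1{1-\sigma}\ge0 .$$

Integrating over $\theta\in(0,1)$ gives $\operatorname{Im}\psi'(z)\ge0$.

Write $\psi'(z)=\sum_{j\ge0}b_jz^j$. The coefficients are real, and $b_1=v$. For $j\ge1$,

$$3^jb_j=\frac2\pi\int_0^\pi\operatorname{Im}\psi'(3e^{\mathrm i\alpha})\sin(j\alpha)\,d\alpha .$$

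The inequality $|\sin j\alpha|\le j\sin\alpha$ yields $|b_j|\le jv3^{1-j}$. For $|z|\le1/4$, we conclude that

$$|\psi''(z)-v|\le4v|z|\sum_{j\ge2}j^212^{1-j}\le2v|z|.\qquad■$$

**Lemma 5** *There are absolute constants $A\ge4$ and $C_0,c_0>0$ such that the following hold.*

(a) *$P(|X-y|\le A)\le C_0/\sqrt v$ for every real $y$.*

(b) *For every $J\ge0$ there is $v_1(J)$, depending only on $J$, such that $P(|X-y|\le A)\ge c_0/\sqrt v$ whenever $v\ge v_1(J)$ and $|y-\mu|\le J$.*

**Proof** Let $\chi(\xi)=\mathbb Ee^{\mathrm i\xi(X-\mu)}$. For $|\xi|\le1/4$, Lemma 4 and Taylor's formula give

$$|\ln\chi(\xi)+v\xi^2/2|\le v|\xi|^3/3,\qquad|\chi(\xi)|\le e^{-v\xi^2/4}.\tag{2}$$

Put $F_+(s)=\big(\sin(s/16)/(s/16)\big)^4$. Fix $A\ge4$ so large that $F_-(s)=(1-s^2/A^2)F_+(s)$ has positive integral. Both functions are integrable, and their Fourier transforms are supported in $[-1/4,1/4]$. Moreover, $2F_+\ge\boldsymbol1_{[-1,1]}$ and $F_-\le\boldsymbol1_{[-A,A]}$. Fourier inversion gives

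$$\sqrt v\,\mathbb EF_\pm(X-y)=\frac1{2\pi}\int\widehat F_\pm(\xi/\sqrt v)\,e^{\mathrm i\xi(\mu-y)/\sqrt v}\,\chi(\xi/\sqrt v)\,d\xi .$$

By (2), the integrand has modulus at most $\|F_\pm\|_1e^{-\xi^2/4}$. Using $F_+$ and covering $[y-A,y+A]$ by intervals of length two proves (a).

For $F_-$, (2) and dominated convergence show that the right side tends to $(2\pi)^{-1/2}\int F_->0$ as $v\to\infty$. The convergence is uniform over $P$, $X$, and $|y-\mu|\le J$. This proves (b). ■

Let $\omega(s)=(1+s^2)^{-2}$. In the next lemma, it is essential that $C_1$ does not depend on $J$.

**Lemma 6** *There is an absolute constant $C_1\ge1$ with the following property. For every $J\ge A$ there is $v_0(J)\ge1$, depending only on $J$, such that $v\ge v_0(J)$ implies*

$$P(|X-J|\le A)\le C_1\,\mathbb E\,\omega(X).$$

**Proof** Let $\tau_0=1/J\le1/4$. By Lemma 4, $v/2\le\psi''\le3v/2$ on $[-\tau_0,\tau_0]$. Each of the events $|X-J|\le A$ and $|X|\le A$ implies $|\tau_0X|\le2$.

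First suppose that $\psi'(\tau)=0$ for some $|\tau|\le\tau_0$. The process $P_\tau=e^{\tau X-\psi(\tau)}P$ is SR. Under it, $X$ has mean zero and variance at least $v/2$. If $v\ge2v_1(0)$, Lemma 5 gives

$$P_\tau(|X-J|\le A)\le(C_0/c_0)\,P_\tau(|X|\le A).$$

Returning to $P$ costs a factor of at most $e^4$. Also, $P(|X|\le A)\le\mathbb E\omega(X)/\omega(A)$. So the claim holds with $C_1=\max\{1,\,e^4C_0/(c_0\omega(A))\}$.

Otherwise, $\psi'$ has constant sign on $[-\tau_0,\tau_0]$. Suppose that it is positive, so that $\mu>0$. For $0\le s\le\tau_0$, we have both $\psi'(-s)\ge(\tau_0-s)v/2$ and $\psi'(-s)\ge\mu-3vs/2$. Integrating, and then averaging with weights $4/5$ and $1/5$, gives

$$-\psi(-\tau_0)\ge\max\Big\{\frac{v\tau_0^2}4,\ \mu\tau_0-\frac{3v\tau_0^2}4\Big\}\ge\frac{v\tau_0^2}{20}+\frac{|\mu|\tau_0}5 .$$

If $\psi'$ is negative, the same final bound holds for $-\psi(\tau_0)$. In either case, Markov's inequality gives

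$$P(|X-J|\le A)\le\exp\big(2-v\tau_0^2/20-|\mu|\tau_0/5\big).$$

For $v$ large in terms of $J$, this is at most $(1+v+\mu^2)^{-2}$ for every $\mu$. By Jensen's inequality, $(1+v+\mu^2)^{-2}\le\mathbb E\omega(X)$. ■

**Lemma 7** *Let $c_2=10^{-6}$, and let $m$ be an integer with $1\le m\le c_2n$. If $P$ is SR and $\operatorname{Var}_P\ell\le c_2n/m^2$, then there is $B\subseteq2^V$ with $P(B)\ge1/2$ and $u(B)\le2^{-m}$.*

**Proof** Extend $P$ by (S3). Put $a_i=i/n$ for the original items and $a_i=0$ for the added ones. Let $\rho_{ij}=-\operatorname{Cov}(x_i,x_j)$, which is nonnegative for $i\ne j$ by (S2). The total size is constant, so the rows of the covariance matrix sum to zero. Hence, for all real $b_i$,

$$\operatorname{Var}\Big(\sum_ib_ix_i\Big)=\sum_{i<j}\rho_{ij}(b_i-b_j)^2.\tag{3}$$

For $p\in[m]$, let $\varphi_p(a)$ be the distance from $a$ to the complement of the interval $((p-1)/m,p/m)$. Put $X_p=\sum_i\varphi_p(a_i)x_i$. These sums involve disjoint sets of original items. Since $\sum_p|\varphi_p(a)-\varphi_p(a')|\le|a-a'|$, equation (3) gives

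$$\sum_p\operatorname{Var}_PX_p\le\operatorname{Var}_P\ell\le c_2n/m^2 .$$

Let $B$ be the event $\sum_p(X_p-\mathbb E_PX_p)^2\le2c_2n/m^2$. Markov's inequality gives $P(B)\ge1/2$. On $B$, at least $m/2$ indices $p$ satisfy

$$|X_p-\mathbb E_PX_p|\le\Delta,\qquad\text{where }\Delta=2\sqrt{c_2n/m^3}.\tag{4}$$

We now use the inequality of Erdős (1945). If a weighted sum of independent fair bits has $N$ weights that are at least $\delta$, then it lies in any given half-open interval of length $\delta$ with probability at most $N^{-1/2}$. Each $X_p$ has at least $n/(4m)$ weights that are at least $1/(4m)$. Under $u$, event (4) thus has probability at most

$$(1+8m\Delta)\sqrt{4m/n}\le34\sqrt{c_2}<1/16 .$$

The $X_p$ are independent under $u$. A union bound over the sets of indices gives $u(B)\le2^m16^{-m/2}=2^{-m}$. ■

**Proof of Theorem 5** We first fix the constants. Summing Lemma 5(a) over unit intervals gives an absolute constant $C_2$ with $\mathbb E(1+X^2)^{-1}\le C_2/\sqrt v$. Fix $J\ge A$ with

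$$c_0(J-A)^2\ge C_1C_2+2,$$

and let $v_0=v_0(J)$. Fix $0<\eta\le1/12$ with $\eta^{-3/2}\ge C_1+5$. Define

$$\nu=\eta\,\epsilon^{-2/3},\qquad m=\big\lfloor\sqrt{c_2\nu/v_0}\big\rfloor .$$

Since $\epsilon\ge n^{-3/2}$, we have $\nu\le n/12$ and $m\le\sqrt n$. By taking $\epsilon_0$ small, we may assume that $\nu\ge\max\{1,v_1(J)\}$ and $1\le m\le c_2n$.

We have $n/12\le\operatorname{Var}_u\ell\le n/4$. Choose $w$ with $w^2=\operatorname{Var}_u\ell/\nu$ and $w\ge1$, and put $X=\ell/w$. Its weights lie in $[0,1]$. Under $u$, it has mean zero and variance $\nu$. Moreover,

$$q(S)=u(S)\,\frac{X(S)^2+w^{-2}}{\nu+w^{-2}} .$$

Consider the test function $\Phi=\boldsymbol1[\,|X-J|\le A\,]-C_1\omega(X)$, which takes values in $[-C_1,1]$. Applying Lemma 5 to $u$ gives

$$\mathbb E_q\Phi\ge\frac{c_0(J-A)^2-C_1C_2}{(\nu+w^{-2})\sqrt\nu}\ge\nu^{-3/2}\ge(C_1+5)\epsilon .$$

Let $Q=\sum_{j=1}^t\lambda_jP_j$ be the given convex combination. Then $\mathbb E_Q\Phi\ge\mathbb E_q\Phi-(C_1+1)\epsilon\ge4\epsilon$.

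Call $P_j$ *narrow* if $\operatorname{Var}_{P_j}X<v_0$. By Lemma 6, every other component has $\mathbb E_{P_j}\Phi\le0$. Since $\Phi\le1$, the narrow components have total weight at least $4\epsilon$. Each of them satisfies

$$\operatorname{Var}_{P_j}\ell<v_0w^2\le v_0n/\nu\le c_2n/m^2 .$$

Let $B$ be the union of the events that Lemma 7 provides for the narrow components. Then $u(B)\le t2^{-m}$ and $Q(B)\ge2\epsilon$, so $q(B)\ge\epsilon$.

Finally, $\mathbb E_u\ell^4\le3(\mathbb E_u\ell^2)^2$ implies $\mathbb E_uh^2\le3(\mathbb E_uh)^2$. By the Cauchy–Schwarz inequality,

$$\epsilon^2\le q(B)^2\le3u(B)\le3t2^{-m}.$$

Since $m=\Theta(\epsilon^{-1/3})$, the theorem follows after decreasing $\epsilon_0$ if necessary. ■

By Pinsker's inequality, $2^{\Omega(\sqrt n)}$ components are also needed to achieve Kullback–Leibler divergence $D(q\|Q)\le n^{-3}$.

## 6. Optimal Size for Compactly Representable Classes

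We return to the hypothesis of Matsuoka et al. (2021).

**Theorem 6** *Let $1\le d\le n$. Every nonzero pseudo-Boolean function $f$ of degree at most $d$ with nonnegative coefficients satisfies*

$$\operatorname{cc}(f)\le1+\sum_{j=0}^{d-1}\binom nj .$$

*Some such function satisfies $\operatorname{cc}_{\rm ns}(f)\ge\binom nd/(nd)$. For fixed $d$, the worst-case size is therefore $\Theta(n^{d-1})$.*

**Proof** Let $c_j\ge0$ with $\sum_jc_j=1$. The point process proportional to $\sum_jc_jx_j$ contains a set $T$ with probability $2^{-|T|}(1+\sum_{j\in T}c_j)$. This is $\det K_T$ for $K=(I+yy^\top)/2$ with $y_j=\sqrt{c_j}$. So this process is a single DPP.

Group the nonconstant monomials of $f$ by deleting their largest index. With $\max\emptyset=0$,

$$f=a_\emptyset+\sum_{|T|\le d-1}\Big(\prod_{i\in T}x_i\Big)\sum_{j>\max T}a_{T\cup\{j\}}x_j .$$

Each nonzero summand is proportional to a DPP. This proves the upper bound.

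For the lower bound, let $f=\sum_{|T|=d}a_T\prod_{i\in T}x_i$ with all $a_T>0$. It vanishes on sets of size less than $d$ and equals $a_T$ on each $d$-set $T$. If $\operatorname{cc}_{\rm ns}(f)\le t$, Lemma 2 gives

$$\sum_{|T|=d}a_T\prod_{i\in T}z_i=\sum_{j=1}^tD_{W_j},$$

where the nonnegative scalars have been absorbed into $W_j\in\mathbb R^{n\times d}$. If $tnd<\binom nd$, the image of this polynomial map has measure zero in the space of coefficient vectors. It then misses some positive vector $(a_T)$. ■

**Degree One.** A nonnegative function of degree one is the sum of its minimum value, a nonnegative combination of the $x_j$, and a nonnegative combination of the $1-x_j$. By the proof above and complementation, it needs at most three DPPs. Degree two is thus the first degree at which exponentially many are needed.

**Signed Weights.** Separating positive and negative coefficients and applying Theorem 6 writes any quadratic function as a signed combination of at most $2n+4$ DPPs. The lower bounds for $f_k$ and $h$ are therefore caused by the requirement that the weights be nonnegative.

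## 7. Conclusion

For fixed degree $d\ge2$, the worst-case number of DPPs needed to express a pseudo-Boolean function exactly is $\Theta(n^{d-1})$ under nonnegative coefficients and $2^{\Theta(n)}$ under nonnegative values. A superpolynomial bound persists for a strictly positive quadratic function, with strongly Rayleigh components and error $n^{-3/2}$. We have not determined the best base of the exponential, closed the gap between $\sqrt n$ and $n^{2/3}\log n$ for $\log\operatorname{cc}_{\rm SR}(h)$, or treated general $P_0$ kernels.

## References

S. Agarwal and M. Bläser. Probabilistic generating circuits – demystified. arXiv:2404.02912, 2024.

N. Alon. Decomposition of the complete $r$-graph into complete $r$-partite $r$-graphs. *Graphs Combin.*, 2:95–100, 1986.

S. Anzai and H. Hino. Determinantal point process approximation under positive and negative dependence. arXiv:2607.18849, 2026.

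N. R. Aravind and P. S. Joglekar. On the expressive power of read-once determinants. In *FCT*, 2015.

J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

P. Brändén. Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 216:302–320, 2007.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

M. Gartrell, V.-E. Brunel, E. Dohmatob, and S. Krichene. Learning nonsymmetric determinantal point processes. In *NeurIPS*, 2019.

S. Ghosh, T. M. Liggett, and R. Pemantle. Multivariate CLT follows from strong Rayleigh property. In *ANALCO*, 2017.

D. H. Gottlieb. A certain class of incidence matrices. *Proc. Amer. Math. Soc.*, 17:1233–1237, 1966.

C. Gouriéroux and Y. Lu. Identification and estimation of nonsymmetric determinantal point processes. arXiv:2610.14520, 2026.

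R. L. Graham and H. O. Pollak. On the addressing problem for loop switching. *Bell Syst. Tech. J.*, 50:2495–2519, 1971.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surv.*, 3:206–229, 2006.

A. Kulesza and B. Taskar. k-DPPs: Fixed-size determinantal point processes. In *ICML*, 2011.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 5:123–286, 2012.

T. Lee, A. Prakash, R. de Wolf, and H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. In *CCC*, 2016.

T. Matsuoka, N. Ohsaka, and A. Yabe. On the convex combination of determinantal point processes. In *ACML*, 2021.

M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.

N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 6:217–234, 1997.

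W. Rogosinski. Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen. *Math. Z.*, 35:93–121, 1932.

H. Zhang, S. Holtzen, and G. Van den Broeck. On the relationship between probabilistic circuits and determinantal point processes. In *UAI*, 2020.
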